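# Long steps accelerate the cyclic iterative method for consistent matrix equations of the form $A_iXB_i=F_i$

Claude

*Autonomous unpublished manuscript*

**Abstract** The cyclic gradient method for a consistent system $A_iXB_i=F_i$, $i=1,\dots,N$, is known to converge for step sizes in $(0,2/L)$, where $L=\max_i\|A_i\|^2\|B_i\|^2$. With such steps, the worst-case number of updates is at least proportional to the condition number $\kappa$. We give an explicit unbounded sequence of nonnegative step sizes, some of them zero, which depends only on $N$ and $L$. With it the same iteration converges for every consistent system and reaches relative error $\varepsilon$ after $O(N\kappa^{N/(N+\gamma)}\log(e/\varepsilon))$ updates, where $\gamma=0.361\ldots$. If $N\ge2$ and an upper bound for $\kappa$ is used in place of $\kappa$, a second sequence lowers the exponent to $1-c_0/(\sqrt N\log N)$ for an absolute constant $c_0>0$. Both sequences are deterministic, and neither momentum nor commutativity is used. We do not prove that the exponents are optimal.

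**Keywords** Linear matrix equations · Cyclic iterative algorithm · Long steps · Convergence rate

## 1 Introduction

Systems of linear matrix equations arise in control theory and in image restoration. When they are large, it is natural to solve them by iterations that treat one equation at a time. We consider the system

$$A_iXB_i=F_i,\qquad i=1,2,\dots,N,\tag{1.1}$$

where $A_i\in\mathbb R^{p_i\times m}$, $B_i\in\mathbb R^{n\times q_i}$ and $F_i\in\mathbb R^{p_i\times q_i}$ are given and $X\in\mathbb R^{m\times n}$ is unknown. Put $L=\max_i\|A_i\|^2\|B_i\|^2$ and assume $L>0$. The condition number of (1.1) is $\kappa=NL/\sigma\ge1$, where $\sigma$ is the smallest positive eigenvalue of $\sum_iB_iB_i^T\otimes A_i^TA_i$.

Ding, Liu and Ding [1] solved (1.1) by a gradient iteration. To enlarge its convergence region, Tang, Peng and Yue [2] proposed the cyclic iteration

$$X(k)=X(k-1)+\mu_kA_{[k]}^T\big(F_{[k]}-A_{[k]}X(k-1)B_{[k]}\big)B_{[k]}^T,\tag{1.2}$$

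where $[k]\in\{1,\dots,N\}$ is congruent to $k$ modulo $N$. Their Theorem 4.1 states that (1.2) converges if (1.1) has a unique solution and $\mu_k=\mu\in(0,2/L)$. Their Remark 5.1 allows variable steps with $0<\liminf\mu_k\le\limsup\mu_k<2/L$. Rates for cyclic methods of Kaczmarz type in this region are given in [3–5]. However, no bounded sequence of nonnegative steps can improve on a linear dependence on $\kappa$ in the worst case (Theorem 5.1).

When $N=1$, Chebyshev step sizes reduce $\kappa$ to $\sqrt\kappa$ [6]. They do the same for the simultaneous iteration of [2], whose error is a polynomial in one operator. Conjugate gradients, which store further matrices, can also be combined with symmetric sweeps [7]. These arguments do not apply to (1.2) itself, where the error is multiplied by noncommuting factors.

When $N=2$ and both equations act through orthogonal projections, optimal relaxation parameters are known [8]. For two orthonormal blocks of a least squares problem, see [9]. These results rest on the principal angles between two subspaces.

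Altschuler and Parrilo [10] and Grimmer, Shu and Wang [11] accelerate gradient descent on one convex function by placing a long step between copies of a shorter schedule. Bok and Altschuler [12] extend this to a sum of two terms, one of which is treated by its exact proximal map. Stochastic variants are studied in [13]. We borrow the recursive pattern of [10, 11]. The analysis has to be different, since a long step in (1.2) sees only one equation and can increase the residuals of all the others.

Our aim is to carry the convergence theorem of [2] beyond the region $(0,2/L)$ and to gain a power of $\kappa$ by doing so. Call a step of nonzero size an *update*. For every consistent system (1.1), in exact arithmetic, we prove the following.

(i) One explicit sequence $\mu_k\ge0$, depending only on $N$ and $L$, gives relative error $\varepsilon$ after $O(N\kappa^{N/(N+\gamma)}\log(e/\varepsilon))$ updates, where $\gamma=0.361\ldots$. For $N=2$ the exponent is $0.847$.

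(ii) If $N\ge2$ and a bound $\bar\kappa\ge\kappa$ is known, a periodic sequence $\mu_k\ge0$ needs $O(N\bar\kappa^{\,1-c_0/(\sqrt N\log N)}\log(e/\varepsilon))$ updates.

The implied constants and $c_0>0$ are absolute. The number of indices $k$, including steps of size zero, is at most $N$ times these bounds. To our knowledge, no exponent below one was previously known for (1.2) with general coefficients and $N\ge2$. The results concern the iteration (1.2), and they do not reach the order $\sqrt\kappa$ of the other methods mentioned above.

Section 2 contains notation and three lemmas. Sections 3 and 4 prove (i) and (ii). Section 5 gives lower bounds for bounded step sizes, and Section 6 concludes.

## 2 Preliminaries

We equip $\mathbb R^{m\times n}$ with the Frobenius inner product. For operators on this space, $\|\cdot\|$ is the induced norm, $*$ is the adjoint, and $\preceq$ is the positive semidefinite order. Define

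$$M_iY=\frac1LA_i^TA_iYB_iB_i^T,\qquad M=\frac1N\sum_{i=1}^NM_i .$$

Then $0\preceq M_i\preceq I$.

Suppose that (1.1) is consistent, and let $X^*$ be the solution nearest to $X(0)$. A step of size $s/L$ on equation $i$ multiplies the error $X-X^*$ by $I-sM_i$. The initial error lies in $(\ker M)^\perp$, which is invariant under every $M_i$. We restrict all operators to this subspace and write its elements as vectors $x,y,\dots$. Thus

$$M\succeq\kappa^{-1}I,\qquad \frac1N\sum_{i=1}^N\|A_iXB_i-F_i\|_F^2=L\langle M(X-X^*),X-X^*\rangle.\tag{2.1}$$

We use the constants

$$c=1+\sqrt3,\qquad \theta=1+\frac c3=1.910\ldots,\qquad\gamma=\log_6\theta=0.361\ldots .$$

**Definition 2.1** Let $H\succeq0$. A self-adjoint operator $V$ is an *$H$-filter* if $0\preceq V\preceq(I+H)^{-1}$.

**Lemma 2.1** *Let $H\succeq0$ and $\epsilon>0$.*

(i) *$W^*(I+H)W\preceq\epsilon I$ if and only if $WW^*\preceq\epsilon(I+H)^{-1}$.*

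(ii) *If $V$ is an $H$-filter, then $VHV\preceq V-V^2$, and $V^p$ is a $pH$-filter for every integer $p\ge1$.*

*Proof* Both statements in (i) say that $\|(I+H)^{1/2}W\|^2\le\epsilon$. Taking $W=V^{1/2}$ gives $V^{1/2}HV^{1/2}\preceq I-V$, and hence $VHV\preceq V-V^2$. It also gives

$$V^{p/2}(I+pH)V^{p/2}\preceq V^p+pV^{p-1}(I-V)\preceq I,$$

because $v^p+pv^{p-1}(1-v)\le1$ on $[0,1]$. Now apply (i). □

A *symmetric sweep* consists of steps of size $1/(NL)$ on the equations $1,\dots,N,N,\dots,1$. Its error operator is

$$V_0=WW^*,\qquad W=(I-M_1/N)\cdots(I-M_N/N).$$

The next estimate is of a standard type; compare [3].

**Lemma 2.2** *$V_0$ is an $(M/4)$-filter.*

*Proof* Let $x_N=x$, $x_{i-1}=(I-M_i/N)x_i$ and $y=x_0=Wx$. Put $g_i=\|M_i^{1/2}x_i\|$ and $g^2=\frac1N\sum_ig_i^2$. Since $M_i^2\preceq M_i$, we have $\|x_i\|^2-\|x_{i-1}\|^2\ge g_i^2/N$. Hence $\|x\|^2-\|y\|^2\ge g^2$. Moreover,

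$$\|M_i^{1/2}y\|\le g_i+\|x_i-y\|\le g_i+\frac1N\sum_lg_l\le g_i+g .$$

Minkowski's inequality gives $\langle My,y\rangle\le4g^2$. Therefore $W^*(I+M/4)W\preceq I$, and Lemma 2.1(i) applies. □

The following lemma is the source of the acceleration. It does not require $S$ to commute with $V$ or $H$.

**Lemma 2.3** *Let $V$ be an $H$-filter and let $0\preceq S\preceq cH$. Put*

$$T=V(I-S)V,\qquad V'=V^2(I-S)V^2(I-S)V^2,\qquad H'=6H+2S .$$

*Then:*

(i) *$\|T\|\le1$, and $V'$ is an $H'$-filter;*

(ii) *if $V\preceq\epsilon(I+H)^{-1}$ with $\epsilon>0$, then $V'\preceq\epsilon^6(I+H')^{-1}$;*

(iii) *if $H\succeq9I$, then $V'\preceq e^{-1}(I+H')^{-1}$.*

*Proof* By Lemma 2.1(ii) and the identity $c^2=2(1+c)$,

$$V^2\succeq T\succeq(1+c)V^2-cV\succeq-\frac{c^2}{4(1+c)}I=-\frac12I.\tag{2.2}$$

So the spectrum of $T$ lies in $[-\frac12,1]$. Since $VSV=V^2-T$, we also have

$$V(I+H')V\preceq V^2+6(V-V^2)+2(V^2-T)=3I-2T-3(I-V)^2\preceq3I-2T .$$

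Multiplying by $T$ on both sides gives

$$(VT)^*(I+H')(VT)\preceq3T^2-2T^3=I-(I-T)^2(I+2T)\preceq I.\tag{2.3}$$

As $V'=(VT)(VT)^*$, Lemma 2.1(i) proves (i).

For (ii), apply (i) to $V/\epsilon$.

In case (iii) we have $\|V\|\le1/10$, so (2.2) gives $\|T\|\le c/10<0.3$. Then $\|3T^2-2T^3\|\le0.324<e^{-1}$. The claim follows from (2.3) and Lemma 2.1(i). □

## 3 Cyclic iterative method with long steps

A *round* is a symmetric sweep followed by at most one extra step on a single equation. It contains at most $2N+1$ updates.

A round is realized by $N+2$ passes of (1.2) through the equations in their cyclic order. The first pass is the forward half of the sweep. The next $N$ passes update only equation $N,N-1,\dots,1$, respectively. The last pass contains the extra step. All remaining $\mu_k$ are zero, and these steps need no computation. Thus every sequence of rounds is an instance of (1.2).

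---

**Algorithm 1** Cyclic gradient iterative algorithm with long steps

For $j\ge0$ put
$$i_j=1+(j\bmod N),\qquad t_j=\frac{6^j\,\theta^{\lfloor j/N\rfloor}}{4N}.$$
Choose any $X(0)$. For $r=1,2,\dots$, carry out round $r$ as follows.

1. Perform a symmetric sweep.
2. Write $r=6^jq$ with $6\nmid q$. If $q$ is even, take a step of size $ct_j/L$ on equation $i_j$.

---

**Theorem 3.1** *Let (1.1) be consistent, and let $X^*$ be the solution nearest to $X(0)$. Put*

$$\alpha=\frac N{N+\gamma},\qquad R=2592\,\kappa^\alpha,\qquad\Delta=\|X(0)-X^*\|_F .$$

(i) *For every $j\ge0$, the iterate $X$ of Algorithm 1 at the end of round $r=6^j$ satisfies*

$$\|X-X^*\|_F\le e^{1-r/R}\Delta,\qquad\frac1N\sum_{i=1}^N\|A_iXB_i-F_i\|_F^2\le\frac{2L\Delta^2}{r^{1+\gamma/N}} .$$

(ii) *Every iterate $X$ in any round $r$ satisfies $\|X-X^*\|_F\le9r^2e^{-r/(6R)}\Delta$.*

*In particular $X(k)\to X^*$, and for $0<\varepsilon<1$ an error of at most $\varepsilon\Delta$ is reached within $6R\log(e/\varepsilon)$ rounds.*

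*Proof* Let $V_j$ be the error operator of the first $6^j$ rounds, and put $S_j=ct_jM_{i_j}$. For $0<r<6^j$, the rounds $r$ and $r+l6^j$ have the same extra step. Among the rounds $6^j,2\cdot6^j,\dots,6\cdot6^j$, only the second and the fourth have an extra step. Hence

$$V_{j+1}=V_j^2(I-S_j)V_j^2(I-S_j)V_j^2.\tag{3.1}$$

Define $H_0=M/4$ and $H_{j+1}=6H_j+2S_j$. Let $n_i(j)$ be the number of $l\in\{0,\dots,j-1\}$ with $i_l=i$. Then $n_i(j)\ge\lfloor j/N\rfloor$, with equality for $i=i_j$. Since $6+2c=6\theta$, induction gives

$$H_j=\frac{6^j}{4N}\sum_{i=1}^N\theta^{n_i(j)}M_i .$$

Consequently $S_j\preceq cH_j$. Since $\theta<2$ and $6^{1/\alpha}=6\theta^{1/N}$, we also get

$$H_j\succeq\tfrac18\,6^{j/\alpha}M.\tag{3.2}$$

By Lemmas 2.2 and 2.3(i), each $V_j$ is an $H_j$-filter. Therefore $V_jH_jV_j\preceq V_j-V_j^2\preceq I/4$. Together with (3.2) and (2.1), this proves the residual bound in (i).

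Put $K_j=I+H_j$ and $\epsilon_j=\|K_j^{1/2}V_jK_j^{1/2}\|\le1$. Let $J$ be the least integer with $6^J\ge(72\kappa)^\alpha$. Then $6^{J+1}\le R$, and (3.2) gives $H_J\succeq9I$. Lemma 2.3 yields $\epsilon_{J+1}\le e^{-1}$ and $\epsilon_{j+1}\le\epsilon_j^6$. Thus $\epsilon_j\le\exp(-6^{j-J-1})$ for $j>J$, and so

$$\|V_j\|\le\epsilon_j\le\exp(1-6^j/R)\qquad\text{for all }j\ge0.\tag{3.3}$$

This proves (i). The bound on the number of rounds follows by taking the least $j$ with $6^j\ge R\log(e/\varepsilon)$.

For (ii), call the error operator of an initial segment of the steps of $V_j$ a *prefix* of $V_j$. The empty and the full segment are included. Let $b_j$ be the maximum of $\|PK_j^{1/2}\|$ over these prefixes $P$. Prefixes of $V_0$ are contractions, so $b_0\le\sqrt5/2$.

Fix $j$, drop it from the notation, and put $T=V(I-S)V$. By (3.1), every prefix of $V_{j+1}$ has the form $PQ$, where $P$ is a prefix of $V$ and

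$$Q\in\{\,I,\ V,\ (I-S)V^2,\ TV,\ (I-S)VTV,\ T^2V\,\}.$$

From $-cK\preceq I-S\preceq K$ and $\|K^{1/2}V\|\le1$ we obtain $\|K^{-1/2}(I-S)V\|\le c$. Also $\|T\|\le1$ and $\|VK^{1/2}\|\le\epsilon_j$. Hence each of the last five choices of $Q$ satisfies

$$\|K^{-1/2}QK^{1/2}\|\le c\,\epsilon_j.\tag{3.4}$$

For $Q=I$ this norm is $1$. Since $K_{j+1}\preceq6\theta K_j$, it follows that $b_{j+1}\le c\sqrt{6\theta}\,b_j\le10b_j$.

If $6^j<r\le6^{j+1}$, an iterate in round $r$ has error operator $PQ$ with one of the last five choices of $Q$. By (3.3) and (3.4),

$$\|PQ\|\le c\,b_j\epsilon_j\le\frac{c\,e\sqrt5}2\,10^je^{-6^j/R}\le9r^2e^{-r/(6R)} .$$

In round $1$ all steps are contractions, so (ii) holds there too. □

*Example 3.1* For $N=2$, the extra steps of levels $j=0,1,2,3,4$ are approximately

$$0.342/L,\qquad2.05/L,\qquad23.5/L,\qquad141/L,\qquad1616/L.$$

They act on the two equations alternately. Level $j$ occurs twice in every $6^{j+1}$ rounds, so the average step size tends to infinity. The exponent $\alpha$ is approximately $0.847$ for $N=2$ and $0.933$ for $N=5$.

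*Remark 3.1* Only the inequalities $0\preceq M_i\preceq I$ were used. The error bounds of this section and the next therefore apply to two further iterations, with $\kappa$ defined by the corresponding $M_i$.

- The block Kaczmarz step $X\mapsto X+\mu A_i^\dagger(F_i-A_iXB_i)B_i^\dagger$. Here $M_iY=A_i^\dagger A_iYB_iB_i^\dagger$, and we put $L=1$.
- The iteration (1.2) followed by the orthogonal projection $\Pi$ onto a linear subspace that contains $X(0)$ and a solution, for example the symmetric matrices. Here $M_i$ is replaced by $\Pi M_i\Pi$, and $X^*$ is the nearest solution in the subspace.

## 4 Cyclic iterative method for many equations

Algorithm 1 favours one equation at each level, so $1-\alpha$ has order $1/N$. We now accelerate each equation separately and then combine the $N$ resulting schedules. A single combination need not gain much. A telescoping argument shows that about $\sqrt N$ successive combinations gain a constant factor.

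Let $N\ge2$. Put $\ell=\lceil30\sqrt N\rceil$ and $\lambda=\ell/10$, and let $h$ be the least integer with $\theta^h\ge1+\lambda$. Define

$$b=N\ell,\qquad d=2N6^hb,\qquad a=10d,\qquad\eta=\frac2{5\ell},\qquad\omega=\frac{21d}{1+\eta}.$$

A *block* is a finite sequence of rounds whose last round has no extra step. Its *length* is the number of its rounds. We denote a block and its error operator by the same letter.

---

**Algorithm 2** Combination of $N$ accelerated blocks

The input is a block $V$ and a number $t>0$.

1. For each $i$, start from $U_i=V$. For $l=0,\dots,h-1$, replace $U_i$ by
$$U_i^2(I-S)U_i^2(I-S)U_i^2,\qquad S=ct(6\theta)^lM_i .$$
2. Put $U=U_1\cdots U_NU_N\cdots U_1$, and return the block $V^+=V^aU^bV^a$.

---

The block $V^+$ is $2a+d=21d$ times as long as $V$.

**Lemma 4.1** *Suppose that all steps in $V^+$ are invertible, that $V\succ0$, and that $H=V^{-1}-I\succeq t\sum_iM_i$. Put $Q=(H+I/a)^{-1}$ and $H^+=(V^+)^{-1}-I$. Then $V^+\succ0$ and*

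$$\frac{H^+}\omega\succeq H+\frac a5H^2,\tag{4.1}$$

$$\frac{H^+}\omega\succeq H+\frac1{21N}\sum_{i=1}^N\big(\lambda tM_i-\lambda^2t^2M_iQM_i\big).\tag{4.2}$$

*Proof* By Lemma 2.3(i) and induction, after $l$ replacements $U_i$ is a filter for $6^l(H+(\theta^l-1)tM_i)$. This operator dominates $t(6\theta)^lM_i$, so the next replacement is allowed. The final $U_i$ is therefore a $Y_i$-filter, where

$$Y_i=6^h(H+\lambda tM_i).$$

In particular $0\prec U\preceq I$ and $V^+\succ0$.

Fix $y$, and put $z=(I+H)^ay$ and $w=z-y$. Since $(I+H)^a-I$ is a function of $H$ that dominates $aH$,

$$\|w\|\ge a\|Hy\|,\qquad\|z\|^2-\|y\|^2\ge2a\langle Hy,y\rangle+\|w\|^2.$$

Let $D=\langle(I-U)z,z\rangle$. Using $U^{-b}\succeq I+b(I-U)$, we get

$$\langle H^+y,y\rangle=\langle U^{-b}z,z\rangle-\|y\|^2\ge2a\langle Hy,y\rangle+\|w\|^2+bD.\tag{4.3}$$

To estimate $D$, put $x_0=z$ and $x_i=U_ix_{i-1}$, so that $D=\|x_0\|^2-\|x_N\|^2$. By Lemma 2.1(ii),

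$$I-U_i^2=2(U_i-U_i^2)+(I-U_i)^2\succeq2U_iY_iU_i+(I-U_i)^2 .$$

Summing over $i$ gives

$$D\ge2\sum_{i=1}^N\langle Y_ix_i,x_i\rangle+\sum_{i=1}^N\|x_i-x_{i-1}\|^2.\tag{4.4}$$

Hence $\|x_i-z\|^2\le ND$, and $u_i=x_i-y$ satisfies $\|u_i\|^2\le2ND+2\|w\|^2$. We also have

$$2\langle Hy,u_i\rangle\ge-a\|Hy\|^2-\frac{\|u_i\|^2}a\ge-\frac{\|w\|^2+\|u_i\|^2}a .$$

Expanding $\langle Hx_i,x_i\rangle$ and using $H=Q^{-1}-I/a$, we obtain

$$\langle Hx_i,x_i\rangle\ge\langle Hy,y\rangle+\langle Q^{-1}u_i,u_i\rangle-\frac{5\|w\|^2+4ND}a.\tag{4.5}$$

Put

$$g=\frac1N\sum_{i=1}^N\Big(\lambda t\langle M_ix_i,x_i\rangle+\langle Q^{-1}u_i,u_i\rangle\Big)\ge0 .$$

Insert (4.5) into (4.4) and multiply by $b$. Since $5d/a=1/2$ and $4Nd/a=\eta b$, the result is

$$(1+\eta)bD\ge d\langle Hy,y\rangle+dg-\tfrac12\|w\|^2 .$$

Combining this with (4.3) gives

$$(1+\eta)\langle H^+y,y\rangle\ge21d\langle Hy,y\rangle+\tfrac12a^2\|Hy\|^2+dg.\tag{4.6}$$

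As $g\ge0$ and $a^2/(42d)\ge a/5$, inequality (4.1) follows.

Finally, the $i$th summand of $g$ is at least

$$\lambda t\langle M_iy,y\rangle+2\lambda t\langle M_iy,u_i\rangle+\langle Q^{-1}u_i,u_i\rangle\ge\lambda t\langle M_iy,y\rangle-\lambda^2t^2\langle QM_iy,M_iy\rangle .$$

Inserting this into (4.6) proves (4.2). □

**Theorem 4.1** *Let $N\ge2$ and $\bar\kappa\ge1$. Put $\Omega=(21d)^\ell$ and $\beta=1-1/\log_2(2\Omega)$. Then*

$$\beta\le1-\frac{c_0}{\sqrt N\log N}$$

*for an absolute constant $c_0>0$. There is a block of at most $16\bar\kappa^{\beta}$ rounds, depending only on $N$, $L$ and $\bar\kappa$, that at least halves $\|X-X^*\|_F$ for every consistent system (1.1) with $\kappa\le\bar\kappa$. If this block is repeated periodically, then $X(k)\to X^*$.*

*Proof* Since $\theta^h<\theta(1+\lambda)\le\ell$ and $\gamma>1/3$, we have $6^h\le\ell^3$. Thus $21d\le42N^2\ell^4$ and $\log\Omega=O(\sqrt N\log N)$. This gives the bound on $\beta$.

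Assume for the moment that all steps occurring below are invertible. Let a block $V^{(0)}$ be a filter for $t\sum_iM_i$. For $l=0,\dots,\ell-1$, obtain $V^{(l+1)}$ from $V^{(l)}$ by Algorithm 2 with parameter $\tau_l=\omega^lt$. Put

$$H^{(l)}=(V^{(l)})^{-1}-I,\qquad G_l=H^{(l)}/\tau_l,\qquad Q_l=\tau_l\big(H^{(l)}+I/a\big)^{-1}.$$

By (4.1) and induction, $G_l\succeq G_0\succeq\sum_iM_i\succ0$. So Lemma 4.1 applies at every stage.

For any $H\succ0$,

$$\Big(H+\frac a5H^2\Big)^{-1}=H^{-1}-\Big(H+\frac5aI\Big)^{-1}\preceq H^{-1}-\frac15\Big(H+\frac1aI\Big)^{-1}.$$

Inverting (4.1) therefore gives $G_{l+1}^{-1}\preceq G_l^{-1}-Q_l/5$. This telescopes to $\sum_{l<\ell}Q_l\preceq5G_0^{-1}$. Since $M_i\preceq G_0$, we have $M_iG_0^{-1}M_i\preceq M_i$, and hence

$$\sum_{l<\ell}M_iQ_lM_i\preceq5M_i.\tag{4.7}$$

On the other hand, (4.2) reads

$$G_{l+1}\succeq G_l+\frac1{21N}\sum_i\big(\lambda M_i-\lambda^2M_iQ_lM_i\big).$$

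Summing over $l$ and using (4.7), we find

$$G_\ell\succeq\Big(1+\frac{\ell\lambda-5\lambda^2}{21N}\Big)\sum_iM_i=\Big(1+\frac{\ell^2}{420N}\Big)\sum_iM_i\succeq3\sum_iM_i .$$

Because $(1+\eta)^\ell\le e^{2/5}<3/2$, we have $3\tau_\ell\ge2\Omega t$. Thus $V^{(\ell)}$ is a filter for $2\Omega t\sum_iM_i$, and it is $\Omega$ times as long as $V^{(0)}$.

Start from $V_0$ with $t=1/(4N)$, as Lemma 2.2 permits. Repeat this construction $j$ times, multiplying $t$ by $2\Omega$ each time. We obtain a block $Z_j$ of length $\Omega^j$ with

$$0\preceq Z_j\preceq\Big(I+\tfrac14(2\Omega)^jM\Big)^{-1}.\tag{4.8}$$

The step sizes of $Z_j$ depend only on $N$, $L$ and $j$. If every $M_i$ is replaced by $\xi M_i$, all steps are invertible for all but finitely many $\xi\in(0,1)$. Letting $\xi\to1$ proves (4.8) without the invertibility assumption.

Take the largest $j\ge0$ with $(2\Omega)^j\le4\bar\kappa$, and put $p=\lceil4\bar\kappa/(2\Omega)^j\rceil$. By Lemma 2.1(ii), $Z_j^p$ is a $\bar\kappa M$-filter, so $\|Z_j^p\|\le1/2$. Moreover,

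$$2^{j+1}=(2\Omega)^{(j+1)(1-\beta)}\ge\bar\kappa^{1-\beta}.$$

The length of $Z_j^p$ is therefore

$$p\,\Omega^j\le8\bar\kappa\,2^{-j}\le16\bar\kappa^\beta .$$

A period has only finitely many initial segments, so the whole sequence of iterates converges. □

*Remark 4.1* The constant $c_0$ given by this proof is small. Theorem 4.1 improves on Theorem 3.1 only for very large $N$.

*Remark 4.2* Zero steps can be avoided in the periodic setting. Take the block of Theorem 4.1, or the first $6^j\ge(8\bar\kappa)^\alpha$ rounds of Algorithm 1. The latter also halves the error when $\kappa\le\bar\kappa$, by (3.2). Replace every zero step by $\delta/L$. The error operator changes by a polynomial in the contractions $M_i$ whose coefficients tend to zero with $\delta$. Hence, for some $\delta>0$ depending only on $N$ and the chosen block, its norm is at most $3/4$. All steps of (1.2) are then positive.

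## 5 Lower bounds for bounded step sizes

The next theorem shows that, in the worst case, the gain cannot be obtained by reordering the equations or by tuning the steps inside the region of [2]. Part (ii) shows this even when a single step solves any one equation exactly. Its construction is a finite truncation of the representation behind Haagerup's positive definite function $z^{|g|}$ on a free group [14]; see also [15].

**Theorem 5.1** *In both statements the equations may be visited in any order, and $k$ counts updates.*

(i) *For every $N$ and $\kappa\ge1$ there are a uniquely solvable system with condition number $\kappa$ and a starting point $X(0)\ne X^*$ such that, for every $\Lambda>0$, all step sizes in $[0,\Lambda/L]$ give*
$$\|X(k)-X^*\|_F\ge(1-\Lambda k/\kappa)\|X(0)-X^*\|_F .$$

(ii) *For $N=3$ and every $\bar\kappa\ge36$ there are a uniquely solvable system with $\kappa\le\bar\kappa$ and a starting point $X(0)\ne X^*$ with the following properties. Each $A_i$ has orthonormal rows, $B_i=1$, and all step sizes in $[0,2]$ give*
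$$\|X(k)-X^*\|_F\ge(1-10k/\bar\kappa)\|X(0)-X^*\|_F .$$

*Proof* In both cases take $n=1$, $B_i=1$ and $F_i=0$.

(i) Let $A_i=\operatorname{diag}(1,\kappa^{-1/2})$ and $X(0)=(0,1)^T$. Each update multiplies the error by a number in $[1-\Lambda/\kappa,1]$. The bound follows from Bernoulli's inequality if $\Lambda\le\kappa$, and it is trivial otherwise.

(ii) Put $z=1-10/\bar\kappa$, $\zeta=\sqrt{1-z^2}$ and $D=\lceil\bar\kappa/10\rceil$. Take an orthonormal basis $e_g$ indexed by the words $g$ in $\{1,2,3\}$ of length at most $D$ with no two equal adjacent letters. Define orthogonal involutions $R_i$ by

$$R_ie_\emptyset=ze_\emptyset+\zeta e_i,\qquad R_ie_i=\zeta e_\emptyset-ze_i,$$

and by the following rule for each nonempty $g$ not beginning with $i$. If $|g|<D$, then $R_i$ interchanges $e_g$ and $e_{ig}$. If $|g|=D$, then $R_ie_g=-e_g$.

Let $P_i=(I-R_i)/2$, and choose $A_i$ with orthonormal rows and $A_i^TA_i=P_i$. Then $L=1$. For $f=\sum_gf_ge_g$,

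$$\sum_i\|P_if\|^2=\sum_i\Big(\sqrt{\tfrac{1-z}2}\,f_\emptyset-\sqrt{\tfrac{1+z}2}\,f_i\Big)^2+\frac12\sum_{g,i}(f_g-f_{ig})^2+2\sum_{|g|=D}f_g^2 .$$

The middle sum runs over $0<|g|<D$ and the two letters $i$ with which $g$ does not begin. Apply $(x-y)^2\ge x^2/5-y^2/4$ to the first sum and $(x-y)^2\ge x^2/3-y^2/2$ to the second. In the resulting lower bound, $f_\emptyset^2$ has coefficient $\frac3{10}(1-z)=3/\bar\kappa$. Every other $f_g^2$ has coefficient at least $\frac13-\frac14=\frac1{12}\ge3/\bar\kappa$. Hence $X^*=0$ is the only solution and $\kappa\le\bar\kappa$.

Let $1\le l\le D$, and let $j_1,\dots,j_l$ have no two equal adjacent letters. By induction, $R_{j_l}\cdots R_{j_1}e_\emptyset$ equals $z^le_\emptyset$ plus a combination of vectors $e_g$ such that $g$ begins with $j_l$ and $|g|\le l$. Since $R_i^2=I$, every product $\Phi$ of at most $k\le D$ of the $R_i$ satisfies $\langle\Phi e_\emptyset,e_\emptyset\rangle\ge z^k$.

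For $\mu\in[0,2]$, the operator $I-\mu P_i$ is a convex combination of $I$ and $R_i$. Taking $X(0)=e_\emptyset$, we obtain

$$\|X(k)\|_F\ge\langle X(k),e_\emptyset\rangle\ge z^k\ge1-10k/\bar\kappa\qquad(k\le D).$$

For $k>D$ the asserted bound is trivial. □

*Remark 5.1* For $\Lambda\ge1$ and a given $k\ge1$, the system in (i) with $\kappa=2\Lambda k$ has mean squared residual at least $L\Delta^2/(8\Lambda k)$, where $\Delta=\|X(0)-X^*\|_F$. For fixed $N$, the residual rate $r^{-1-\gamma/N}$ of Theorem 3.1 is therefore also out of reach of bounded nonnegative steps.

## 6 Conclusion

For every consistent system (1.1), the cyclic iteration of [2] converges with an explicit sequence of nonnegative step sizes that leaves every bounded interval. For each fixed $N$, its worst-case cost is smaller by a power of $\kappa$ than the cost of any choice in $[0,2/L]$. When $N\ge2$ and a bound on $\kappa$ is known, the exponent can be taken to be $1-c_0/(\sqrt N\log N)$.

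For unrestricted step sizes, the only lower bound we know is the classical order $\sqrt\kappa$, obtained by taking all equations equal. We have not determined the optimal exponent, nor whether it tends to one as $N$ grows. The effect of rounding errors and of inconsistent data on the long steps also remains to be studied.
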